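# Learning Multiple Tasks and their Structure from Arbitrary Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

When $T$ regression tasks in dimension $d$ share $r$ features, their total squared error can in principle be reduced from order $dT$ to order $r(d+T)$. Existing analyses of efficient methods obtain such rates under conditions on the inputs, such as isotropy or about $d$ examples per task. We show that these conditions are unnecessary. One pass over the tasks, alternating a ridge regression with a closed form update of a structure matrix, attains the rate $r(d+T)$ up to a single logarithm. The inputs may differ across tasks, be singular, or be chosen by an adversary. What we require is that the coefficients of each task retain some variability given its inputs.

If the tasks share an unknown second moment of any rank, the same method has the risk of the best structure plus a term of order $r\sqrt{dT}+rd$, where $r$ now bounds the effective dimension of a task. We prove that this is optimal up to a logarithm when $T\le d^3/r^2$. We also obtain nearly optimal completion of low-rank matrices with one random factor under every sampling distribution.

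## 1 Introduction

Related tasks should need fewer examples when they are learned together. If their structure is known, it can be encoded in a positive semidefinite matrix and exploited by ridge regression. The basic question is how much of this gain an efficient algorithm can keep when the matrix is unknown.

Ciliberto, Mroueh, Poggio and Rosasco [7], extending [1], learn the tasks and the matrix jointly. They show that every convex penalty on the matrix leads to a convex problem, which can be solved by adding a barrier and alternating supervised and unsupervised steps. Their inputs are arbitrary, and different tasks may be observed at different points. Their guarantees concern optimization, however, and they note that non-convex requirements such as low rank fall outside their analysis. Later work obtained fast statistical rates for low-rank structures by giving up either efficiency or generality of the inputs [10, 22, 23, 26].

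We show that efficiency, arbitrary inputs and optimal rates can be had together. We keep the alternation and a barrier, but the penalty is concave and each task is visited once. The resulting method is a rescaling of online EM, and it works in any reproducing kernel Hilbert space. We prove that it learns low-rank structures at the optimal rate (Theorem 3.2), and that it competes with the best structure of any rank with leading constant arbitrarily close to one (Theorem 3.4). A lower bound (Theorem 3.5) then determines the price of not knowing the structure.

Sec. 2 describes the setting. Sec. 3 presents the method and the results, and Sec. 4 compares them with earlier work. All proofs are in the Appendix.

**Notation.** $S^d_+$ and $S^d_{++}$ are the positive semidefinite and positive definite $d\times d$ matrices, ordered by $\preceq$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

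## 2 Background

For $t=1,\dots,T$ we observe a matrix $X_t\in\mathbb R^{n_t\times d}$, whose rows are the inputs of task $t$, and the outputs
$$y_t=f_t+\xi_t\in\mathbb R^{n_t}.$$
Inputs have norm at most one and $\sum_tn_t\le n$. We allow $n_t=0$. The noiseless outputs $f_t$ may be random, with $\mathbb E\|f_t\|^2<\infty$.

Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ determines $X_1,\dots,X_t$ and $y_1,\dots,y_{t-1}$, and let $\mathbb E_t$ be expectation given $\mathcal F_t$. In particular, the inputs may depend on the past. The noise has mean zero given $\mathcal F_t$ and the $t$-th task, meaning $f_t$ and the vectors $w_t,u_t$ introduced below. We normalize it so that $\mathbb E_t[\xi_t\xi_t^\top]\preceq I$.

The risk of estimates $\hat w_1,\dots,\hat w_T\in\mathbb R^d$ is
$$\mathcal R=\mathbb E\sum_{t=1}^T\|X_t\hat w_t-f_t\|^2 .$$
Prediction at new inputs is treated in Sec. 3.4.

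### 2.1 Structure Matrices

Structure can be described by a matrix acting on the tasks or by one acting on the features. For Schatten penalties the two descriptions are equivalent [7, Appendix]. We use the second, which leads to problems of the form
$$\underset{w_1,\dots,w_T\in\mathbb R^d,\ D\in S^d_{++}}{\text{minimize}}\quad \sum_{t=1}^T\Big(\|y_t-X_tw_t\|^2+w_t^\top D^{-1}w_t\Big)+F(D).\tag{1}$$

The main example is low rank: $w_t=Uu_t$ with $U\in\mathbb R^{d\times r}$ and $u_t\in\mathbb R^r$. It corresponds to $D=UU^\top$ on the feature side, and to the output kernel $A_{ts}=\langle u_t,u_s\rangle$ on the task side.

### 2.2 Learning with Known Structure

Suppose that, for a fixed $D_*\in S^d_+$,
$$f_t=X_tw_t,\qquad \mathbb E_t[w_tw_t^\top]=D_*,\qquad \mathbb E_t[\xi_t\xi_t^\top]=I.\tag{2}$$
The best linear estimate of $f_t$ from $y_t$ is then ridge regression with the matrix $D_*$. Its error is the *effective dimension*
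$$\delta_t=\operatorname{tr}\big(C_t(I+C_t)^{-1}\big),\qquad C_t=X_tD_*X_t^\top ,$$
and $\delta_t\le\min\{n_t,\operatorname{rank}D_*\}$.

We call $\mathcal R_*=\mathbb E\sum_t\delta_t$ the *oracle risk*. No other fixed structure matrix has smaller risk. If tasks and noise are independent centered Gaussians, no estimator has smaller risk.

## 3 Learning the Tasks and their Structure in One Pass

### 3.1 An Alternating Method

Take the concave penalty $F(D)=\sum_t\log\det(I+X_tDX_t^\top)$ in (1). After minimizing over $w_t$, task $t$ contributes
$$\ell_t(D)=y_t^\top(I+X_tDX_t^\top)^{-1}y_t+\log\det(I+X_tDX_t^\top).$$
This is the usual Gaussian marginal likelihood criterion, and it is not convex. Algorithm 1 takes one damped mirror descent step on each $\ell_t$, with the barrier $-\log\det D$ as mirror map.

> **Algorithm 1. One-Pass Multi-task Learning**
>
> **Input:** step size $\eta\in(0,1]$, scale $\gamma>0$. **Initialize:** $D_1=\gamma I$.
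>
> **For** $t=1,\dots,T$:
>
> *Supervised step.*
> $$P_t=(I+X_tD_tX_t^\top)^{-1},\qquad z_t=X_t^\top P_ty_t,\qquad \hat w_t=D_tz_t.$$
>
> *Structure step.*
> $$B_t=(D_t^{-1}+\eta X_t^\top P_tX_t)^{-1},\qquad D_{t+1}=B_t+\eta\,B_tz_tz_t^\top B_t.$$

The supervised step is ridge regression with the current structure. The structure step shrinks $D_t$ in the directions that the task has measured, then expands it in one direction determined by the outputs. Using the Woodbury formula, the whole pass takes $O(nd^2)$ arithmetic operations.

**Remark 3.1** (Online EM). Let $\bar D_t=(1+\eta)D_t$ and $\bar\eta=\eta/(1+\eta)$. Let $m_t,V_t$ be the posterior mean and covariance of $w_t$ under the prior $N(0,\bar D_t)$ with standard Gaussian noise. The Woodbury formula gives $(1+\eta)B_t=(1-\bar\eta)\bar D_t+\bar\eta V_t$ and $(1+\eta)B_tz_t=m_t$. Hence
$$\bar D_{t+1}=(1-\bar\eta)\bar D_t+\bar\eta\,(V_t+m_tm_t^\top).$$
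This is online EM [4] for the random effects model [19, 25]. Our contribution is therefore the analysis, and not the update.

For a target structure $D_*\in S^d_+$, our bounds involve the quantity
$$\Gamma=\frac{\operatorname{tr}D_*}{\gamma}+\mathbb E\log\det(I+\gamma K),$$
where $K$ is the Gram matrix of the inputs of all tasks together. The second term is, up to a factor two, the information gain [21] of a *single* regression problem on those inputs. If $\gamma\ge\operatorname{tr}D_*$, concavity of the logarithm gives
$$\Gamma\le1+d\log(1+\gamma n/d).\tag{3}$$

The dimension enters the upper bounds only through $\Gamma$. For inputs fixed in advance, they therefore hold in any reproducing kernel Hilbert space, by projecting the tasks onto the span of the inputs.

### 3.2 Low-Rank Structures

**Theorem 3.2.** *Fix any $U\in\mathbb R^{d\times r}$ and put $D_*=UU^\top$. Suppose that the vectors $u_t\in\mathbb R^r$ satisfy, almost surely and for some $\nu>0$,*
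$$\|u_t\|^2\le r,\qquad \mathbb E_t[u_tu_t^\top]\succeq\nu I.\tag{4}$$
*Then Algorithm 1 with $\eta=\nu^2/(2r)$ satisfies*
$$\mathcal R\ \le\ \frac2\nu\,\mathbb E\sum_{t=1}^T\|f_t-X_tUu_t\|^2+\frac{3r}{\nu^2}\,(T+\Gamma).$$

If the tasks have rank $r$ and $\nu$ is constant, (3) gives
$$\mathcal R=O\big(rT+rd\log(2+\gamma n/d)\big).$$
Apart from the logarithm, this order cannot be improved when $r\le\min\{d,T\}$. Already for $X_t=I$, estimating $U$ with the $u_t$ known costs order $rd$, and estimating the $u_t$ with $U$ known costs order $rT$.

Nothing is assumed about the conditioning or coherence of $U$, and the inputs may be chosen with knowledge of $U$. The departure $f_t-X_tUu_t$ from the low-rank model is also arbitrary. Condition (4) holds in the following cases.

- **Random coefficients.** If $u_t$ is uniform on the sphere of radius $\sqrt r$, independently of $\mathcal F_t$, then $\nu=1$.
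- **Clustered tasks** [15]. Each task equals one of $r$ unknown centers, and each center has conditional probability at least $\nu/r$. Here $u_t$ is $\sqrt r$ times a basis vector.
- **Perturbed worst-case tasks.** An adversary chooses $X_t$ and $\bar u_t$ with $\|\bar u_t\|^2\le r$. Then $u_t=(1-s)\bar u_t+s\varepsilon_t$, where $\varepsilon_t$ is a fresh vector of random signs and $0<s\le1$. Here $\nu=s^2$.

When all tasks share an input distribution, deterministic tasks can be handled by visiting them in random order.

**Corollary 3.3.** *Let $f_t=X_tUu_t$ with $U,u_1,\dots,u_T$ deterministic, and suppose that*
$$\|U\|_F^2\le\gamma,\qquad \|u_t\|^2\le r,\qquad \frac1T\sum_tu_tu_t^\top\succeq2\nu I,\qquad T\ge\frac{8r}{\nu}\log(r\gamma n).$$
*Let the pairs $(X_t,\xi_t)$ be i.i.d., with $n/T$ examples each, $\mathbb E[\xi_t|X_t]=0$ and $\mathbb E[\xi_t\xi_t^\top|X_t]\preceq I$. Run Algorithm 1 with $\eta=\nu^2/(2r)$ on the first $\lceil T/2\rceil$ tasks of a uniformly random order. Run it again on the remaining tasks, starting from the end of the order. Then*
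$$\mathcal R\le\frac{3r}{\nu^2}\Big(T+2+2d\log(1+\gamma n/d)\Big)+2 .$$

### 3.3 General Structures

The next result needs no assumption on the rank. It compares the algorithm with the oracle on the inputs that were actually observed.

**Theorem 3.4.** *Assume (2). Let $r,\kappa\ge1$ be such that, almost surely, $\delta_t\le r$ and*
$$\mathbb E_t\langle a,y_t\rangle^4\le\kappa\big(\mathbb E_t\langle a,y_t\rangle^2\big)^2\qquad\text{for all }a\in\mathbb R^{n_t}.$$
*Then, for every $\eta\le1/(64\kappa r)$, Algorithm 1 satisfies*
$$\mathcal R\le(1+6\eta\kappa r)\,\mathcal R_*+\frac{2\Gamma}{\eta}.$$

For Gaussian tasks and noise one can take $\kappa=3$. Let $\bar\Gamma\ge\Gamma$ and choose $\eta=\min\{1/(64\kappa r),\sqrt{\bar\Gamma/(3\kappa r^2T)}\}$. Since $\mathcal R_*\le rT$, we get
$$\mathcal R-\mathcal R_*\le7r\sqrt{\kappa T\bar\Gamma}+128\,\kappa r\bar\Gamma .\tag{5}$$

By (3), about $d/\epsilon^2$ tasks bring the excess risk per task below $\epsilon r$, up to a logarithm. This holds although $D_*$ has $d(d+1)/2$ free parameters and each task may have very few examples. Both terms in (5) are necessary.

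**Theorem 3.5.** *There is a universal $c>0$ with the following property. Let $r\ge1$, $d\ge16r$ and $T\ge r$ be integers. There exist fixed inputs with $n\le dT$, and a random $D_*$ with $\mathbb E\operatorname{tr}D_*\le d$ and $\delta_t\le r$ for all $t$, such that the following holds. If, given $D_*$, the $w_t\sim N(0,D_*)$ and $\xi_t\sim N(0,I)$ are independent, then every estimator based on all the data has, on average over $D_*$,*
$$\mathcal R-\mathcal R_*\ge c\min\big\{d^2,\ r\sqrt{dT}+rd\big\}.$$

The bound of Theorem 3.4 is affine in $\operatorname{tr}D_*$, so it can be averaged over this random $D_*$ with $\gamma=d$. For $r\le T\le d^3/r^2$ the two results match up to one logarithm. In this range, additional passes and unlimited computation can improve the worst-case excess risk of Algorithm 1 by at most that factor.

### 3.4 Prediction at New Inputs

The structure $D_t$ does not depend on the examples of task $t$. A leave-one-out argument therefore converts our bounds into bounds on the test error. We truncate the loss at the noise level, since rare inputs can otherwise have arbitrarily large error.

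**Corollary 3.6.** *Let $\rho$ be any distribution of pairs $(x,\tau)$ with $\|x\|\le1$ and $\tau\in\{1,\dots,T\}$. Let the tasks be square integrable random functions $\varphi_t$. Suppose that the pairs $(\varphi_t,u_t)$ are independent, with $\|u_t\|^2\le r$ and $\mathbb E[u_tu_t^\top]\succeq\nu I$.*

*Draw $n$ examples $(x_i,\tau_i)$ from $\rho$, independently of each other and of the tasks. Their outputs are $\varphi_{\tau_i}(x_i)$ plus independent i.i.d. centered noise of variance at most one. Run Algorithm 1 with $\eta=\nu^2/(2r)$. Then, for a fresh $(x,\tau)\sim\rho$ and every $U$ with $\|U\|_F^2\le\gamma$,*
$$\mathbb E\min\big\{1,(\langle\hat w_\tau,x\rangle-\varphi_\tau(x))^2\big\}\le\frac4\nu\,\mathbb E\big(\varphi_\tau(x)-\langle Uu_\tau,x\rangle\big)^2+\frac{6r(T+\Gamma_n)}{\nu^2(n+1)},$$
*where $\Gamma_n=1+d\log(1+\gamma(n+1)/d)$.*

Taking the inputs to be basis vectors gives a result on matrix completion.

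**Corollary 3.7.** *Let $W=U[u_1,\dots,u_T]$, with $\|U\|_F\le L$ and independent $u_t$ as in Corollary 3.6. Observe $n$ entries of $W$, at positions drawn from an arbitrary distribution $\rho$, independently of each other and of the $u_t$. For every $\sigma>0$, Algorithm 1 yields a matrix $\hat W$ such that, for a fresh position $(i,t)\sim\rho$,*
$$\Pr\big(|\hat W_{it}-W_{it}|\ge\sigma\big)\le\frac{6r}{\nu^2(n+1)}\left(T+1+d\log\Big(1+\frac{(n+1)L^2}{d\sigma^2}\Big)\right).$$

The number of entries needed is thus linear in $r(d+T)$, up to a logarithm that also carries all dependence on the accuracy $\sigma$. By transposing $W$, either factor may be the random one.

## 4 Previous Work: Comparison and Discussion

**Convex Penalties and Learning to Learn.** The framework of [1, 7] allows general convex losses and arbitrary inputs, and gives convergence to a minimizer. Norm-based risk bounds for feature learning appear in [20], and for an online method built on ridge regression in [9]. Those bounds allow any dependence between a task and its inputs, which ours do not. They give slow rates and grow polynomially with the norm of the tasks, while that norm enters (3) only through a logarithm.

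**Low-Rank Representations.** Du et al. [10] prove fast rates for the global minimizer of a rank-constrained least squares problem, without an algorithm to find it. Moment methods, alternating minimization and the trace norm are analyzed for isotropic Gaussian or sub-Gaussian inputs in [23, 22, 2]. Zhang et al. [26] allow anisotropic inputs that differ across tasks, but need order $d$ examples per task and a good initialization. These works also recover or transfer the feature subspace, which need not be identifiable from arbitrary inputs. We know of no published polynomial-time method with the risk of Theorem 3.2 for arbitrary inputs.

**Non-Convex Penalties and EM.** Learning a task covariance by EM is classical [19, 25]. Konobeev et al. [17] study the Gaussian version of (2), identify the optimal rule for known covariance, and propose EM when it is unknown. General analyses of EM give convergence to stationary points [4, 18], and [18] interprets EM as mirror descent. For linear covariance models, Zwiernik et al. [27] show that hill climbing finds the maximum likelihood estimate once the number of complete observations exceeds a multiple of the dimension. Theorem 3.4 is a global, finite-sample guarantee in which each task may be seen through a different singular matrix.

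**Matrix Completion.** Max-norm and online methods handle arbitrary sampling, with a number of entries polynomial in $1/\sigma$ [12, 14]. Semi-random methods [5, 16] recover the whole matrix. They assume incoherent factors and a lower bound on the probability of observing each entry. Corollary 3.7 allows every sampling distribution and measures error under that distribution. It does not conflict with the hardness results of [13], because one factor is random and $\hat W$ need not have low rank.

**Proof Techniques.** Our potential, a trace plus a log-determinant, was used for quasi-Newton methods by Byrd and Nocedal [3] and for metric learning in [8]. Log-determinant regularization also appears in online prediction [6]. The leave-one-out argument is in the spirit of [11]. The step specific to this paper is to show that the expected decrease of the potential pays for the risk on each task, however far $D_t$ is from $D_*$.

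## 5 Conclusions

For the square loss, tasks and their structure can be learned efficiently and at nearly optimal rates from arbitrary inputs. Conditions on the inputs are replaced by variability of the tasks. Up to the stated factors, the cost of discovering $r$ shared features is $r$ times the cost of one regression problem on the pooled inputs.

Our bounds hold in expectation. The algorithm uses the noise level, a bound on $r$, and a bound on $\nu$ or $\kappa$. We have not treated general convex losses, or tasks whose coefficients are determined by their inputs so that (4) fails.

## References

[1] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. *Machine Learning*, 2008.

[2] E. Boursier, M. Konobeev, N. Flammarion. Trace norm regularization for multi-task learning with scarce data. *COLT*, 2022.

[3] R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.

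[4] O. Cappé, E. Moulines. On-line expectation-maximization algorithm for latent data models. *JRSS B*, 2009.

[5] Y. Cheng, R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[6] P. Christiano. Online local learning via semidefinite programming. *STOC*, 2014.

[7] C. Ciliberto, Y. Mroueh, T. Poggio, L. Rosasco. Convex learning of multiple tasks and their structure. *ICML*, 2015.

[8] J. Davis, B. Kulis, P. Jain, S. Sra, I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.

[9] G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Incremental learning-to-learn with statistical guarantees. *UAI*, 2018.

[10] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.

[11] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *JCSS*, 2002.

[12] R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

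[13] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[14] E. Hazan, S. Kale, S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. *COLT*, 2012.

[15] L. Jacob, F. Bach, J.-P. Vert. Clustered multi-task learning: a convex formulation. *NIPS*, 2008.

[16] J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.

[17] M. Konobeev, I. Kuzborskij, C. Szepesvári. A distribution-dependent analysis of meta-learning. *ICML*, 2021.

[18] F. Kunstner, R. Kumar, M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.

[19] N. Laird, J. Ware. Random-effects models for longitudinal data. *Biometrics*, 1982.

[20] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

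[21] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[22] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Statistically and computationally efficient linear meta-representation learning. *NeurIPS*, 2021.

[23] N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

[24] J. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 2011.

[25] K. Yu, V. Tresp, A. Schwaighofer. Learning Gaussian processes from multiple tasks. *ICML*, 2005.

[26] T. Zhang, L. Toso, J. Anderson, N. Matni. Sample-efficient linear representation learning from non-IID non-isotropic data. *ICLR*, 2024.

[27] P. Zwiernik, C. Uhler, D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.

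## Appendix

### A Potential for the Structure Step

Put $H_t=I-P_t=P_tX_tD_tX_t^\top$. The matrices $P_t$ and $H_t$ are $\mathcal F_t$-measurable, commute, and lie between $0$ and $I$. Since $X_t\hat w_t-f_t=H_t\xi_t-P_tf_t$,
$$\mathbb E_t\|X_t\hat w_t-f_t\|^2\le\mathcal E_t:=\mathbb E_t\|P_tf_t\|^2+\|H_t\|_F^2 .$$
We prove Theorems 3.2 and 3.4 with $\mathcal R$ replaced by its upper bound $\mathbb E\sum_t\mathcal E_t$.

For a fixed $D_*\in S^d_+$, define
$$\Phi(D)=\operatorname{tr}(D^{-1}D_*)+\log\det D,\qquad \Delta_t=\Phi(D_t)-\Phi(D_{t+1}),\qquad C_t=X_tD_*X_t^\top .$$
We drop the index $t$ when considering a single step.

**Lemma A.1.** *We have $\mathbb E\sum_t\Delta_t\le\Gamma$. Moreover, at each step, with $p=z^\top D_*z$,*
$$\mathbb E_t\Delta\ge\mathbb E_t\sqrt{1+2\eta p}-1-\eta\operatorname{tr}(PC)-\eta\,\mathbb E_t[f^\top PHf]+\eta\big(1-\tfrac\eta2\big)\|H\|_F^2 .\tag{6}$$

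*Proof.* Let $b=\eta z^\top Bz\ge0$. The Sherman–Morrison formula and Sylvester's determinant identity give
$$D_{t+1}^{-1}=D^{-1}+\eta X^\top PX-\frac{\eta zz^\top}{1+b},\qquad \det D_{t+1}=\frac{(1+b)\det D}{\det(I+\eta H)} .$$
Since $\eta P\preceq I$, the first formula implies $\gamma D_{T+1}^{-1}\preceq I+\gamma\sum_tX_t^\top X_t$. Dropping the nonnegative term $\operatorname{tr}(D_{T+1}^{-1}D_*)$, we obtain
$$\sum_t\Delta_t\le\frac{\operatorname{tr}D_*}{\gamma}+\log\det(\gamma D_{T+1}^{-1})\le\frac{\operatorname{tr}D_*}{\gamma}+\log\det(I+\gamma K).$$
This proves the first claim.

The same two formulas give
$$\Delta=\log\det(I+\eta H)-\eta\operatorname{tr}(PC)+\frac{\eta p}{1+b}-\log(1+b).\tag{7}$$
Since $B\preceq D$, we have $b\le\eta z^\top Dz=\eta\,y^\top PHy$. In particular, every term in (7) is integrable.

Put $s=1+b$. The inequality $\log s\le(s-1/s)/2$ for $s\ge1$, followed by the AM–GM inequality, gives
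$$\frac{\eta p}{s}-\log s+b\ \ge\ \frac{1+2\eta p}{2s}+\frac s2-1\ \ge\ \sqrt{1+2\eta p}-1 .$$
The assumptions on the noise and the relation $PH=H-H^2\succeq0$ give
$$\mathbb E_tb\le\eta\,\mathbb E_t[f^\top PHf]+\eta\big(\operatorname{tr}H-\|H\|_F^2\big).$$
Finally, $\log\det(I+\eta H)\ge\eta\operatorname{tr}H-\frac{\eta^2}2\|H\|_F^2$. Substituting these three bounds into (7) proves (6). ∎

### Low-Rank Structures

*Proof (Theorem 3.2).* Taking traces in (4) gives $\nu\le1$, so $\eta\le1/2$. At a fixed step let
$$g=XUu,\qquad Q=U^\top X^\top PXU\succeq0 .$$
Then $\operatorname{tr}(PC)=\operatorname{tr}Q$, $g^\top Pg=u^\top Qu$ and $p=\|U^\top z\|^2$.

Since $\|u\|\le\sqrt r$ and $\sqrt{2\eta/r}=2\eta/\nu$, the Cauchy–Schwarz inequality gives
$$\sqrt{1+2\eta p}\ge\sqrt{2\eta/r}\;\langle u,U^\top z\rangle=\frac{2\eta}{\nu}\,g^\top Py .$$
The noise is centered given the task, and $P\preceq I$. Therefore
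$$\mathbb E_t\sqrt{1+2\eta p}\ge\frac{2\eta}\nu\,\mathbb E_t[g^\top Pf]\ge\frac\eta\nu\,\mathbb E_t\big[u^\top Qu+f^\top Pf-\|f-g\|^2\big].$$
Also $\nu^{-1}f^\top Pf-f^\top PHf\ge\|Pf\|^2$ and $1-\eta/2\ge3/4$. Inserting these bounds into (6) yields
$$\frac34\,\mathcal E_t\le\frac{1+\mathbb E_t\Delta}{\eta}+\frac1\nu\,\mathbb E_t\|f-g\|^2+\Big(\operatorname{tr}Q-\frac1\nu\,\mathbb E_t[u^\top Qu]\Big).\tag{8}$$
The last bracket is nonpositive by (4). Summing over $t$ and using Lemma A.1 gives
$$\mathbb E\sum_t\mathcal E_t\le\frac{8r}{3\nu^2}(T+\Gamma)+\frac4{3\nu}\,\mathbb E\sum_t\|f_t-X_tUu_t\|^2 . \qquad ∎$$

*Proof (Corollary 3.3).* We use the following case of the matrix Chernoff bound [24, Theorem 2.2]. Draw matrices uniformly without replacement from a finite family in $S^r_+$ with norms at most $L$. If their expected sum is at least $\mu I$, then their sum is at least $(\mu/2)I$, except with probability at most $re^{-\mu/(8L)}$.

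Consider either run, and index the tasks in the order of their visits. Let $\mathcal F_t$ be generated by $X_t$ and by the identities and data of the tasks already visited. The pairs $(X_t,\xi_t)$ are i.i.d., so given $\mathcal F_t$ the next task is uniform on the set of tasks that this run has not visited.

That set is uniformly random and has size $m\ge T/2$. Apply the Chernoff bound with $L=r$ and $\mu=2\nu m$. It shows that $\mathbb E_t[u_tu_t^\top]\succeq\nu I$, except with probability at most $re^{-\nu T/(8r)}\le1/(\gamma n)$.

The derivation of (8) did not use the second condition in (4), other than through $\nu\le1$, which also holds here. The last bracket of (8) is nonpositive outside the exceptional event, and it is always at most $\operatorname{tr}Q\le\|XU\|_F^2\le\gamma n/T$. The expectations of these brackets over both runs therefore sum to at most one. Sum (8), and apply Lemma A.1 and (3) to each run. ∎

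### General Structures

*Proof (Theorem 3.4).* By Lemma A.1, it suffices to prove at each step that
$$Y:=\frac{\mathbb E_t\Delta}{\eta}\ \ge\ \frac12(\mathcal E_t-\delta)-3\eta\kappa r\delta .\tag{9}$$
Define
$$\Sigma=I+C=\mathbb E_t[yy^\top],\qquad R=P^{1/2}CP^{1/2},\qquad M=R-H,\qquad e=\|M\|_F,$$
and
$$S=P^{1/2}\Sigma P^{1/2}=P+R=I+M,\qquad \mu=\mathbb E_tp=\operatorname{tr}(PCP\Sigma)=\operatorname{tr}(RS).$$

*Step 1: two bounds on the risk.* We have $\mathcal E_t=\operatorname{tr}(PCP)+\|H\|_F^2$ and $\delta=\operatorname{tr}(I-\Sigma^{-1})$. Expanding, and then using $\Sigma^{-1}=P^{1/2}S^{-1}P^{1/2}$, gives
$$\mathcal E_t-\delta=\operatorname{tr}\big((P-\Sigma^{-1})\Sigma(P-\Sigma^{-1})\big)=\operatorname{tr}(PM^2S^{-1}).$$
Here $M^2S^{-1}\succeq0$, because $M$ and $S$ commute. Since $P\preceq S$ and $P\preceq I$, we obtain
$$\mathcal E_t-\delta\le e^2,\qquad \mathcal E_t\le\operatorname{tr}R+\|H\|_F^2 .\tag{10}$$

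*Step 2: the role of the effective dimension.* The matrix $N=S^{-1/2}RS^{-1/2}$ satisfies $0\preceq N\preceq I$ and $\operatorname{tr}N=\operatorname{tr}(\Sigma^{-1}C)=\delta$. Moreover,
$$\mu=\|(I+M)N^{1/2}\|_F^2,\qquad \operatorname{tr}R=\operatorname{tr}\big(N^{1/2}\cdot SN^{1/2}\big),\qquad \|R\|_F^2\le\operatorname{tr}(RS)=\mu .$$
The triangle and Cauchy–Schwarz inequalities now give
$$\sqrt\mu\le\sqrt\delta+e,\qquad \operatorname{tr}R\le\sqrt{\delta\mu},\qquad \|H\|_F\le\|R\|_F+e\le\sqrt\delta+2e .\tag{11}$$

*Step 3: the square root in (6).* The variable $p$ is a sum of squares of linear forms in $y$. Minkowski's inequality and the fourth moment assumption give $\mathbb E_tp^2\le\kappa\mu^2$.

Write $\sqrt{1+2a}-1=a\,\theta(a)$, where
$$\theta(a)=\frac2{1+\sqrt{1+2a}} .$$
On $[0,\infty)$ the function $\theta$ is convex and decreasing, it satisfies $1-\theta(a)\le a/2$, and $\sqrt a\,\theta(a)$ is increasing. Put $x=\eta\kappa\mu$. Jensen's inequality, under the probability measure with density $p/\mu$, gives
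$$\mathbb E_t[p\,\theta(\eta p)]\ge\mu\,\theta\big(\eta\,\mathbb E_tp^2/\mu\big)\ge\mu\,\theta(x).$$
The resulting bound is trivial if $\mu=0$. Since $\mathbb E_t[f^\top PHf]=\operatorname{tr}(HR)$, inequality (6) becomes
$$Y\ge\mu\,\theta(x)-\operatorname{tr}R-\operatorname{tr}(HR)+\big(1-\tfrac\eta2\big)\|H\|_F^2 .\tag{12}$$

*Step 4: the case $x>1/8$.* Here $\sqrt x\,\theta(x)\ge2/(\sqrt8+\sqrt{10})>1/3$. Since $1/(\eta\kappa)\ge64r\ge64\delta$, (11) gives
$$\mu\,\theta(x)\ge\frac13\sqrt{\frac\mu{\eta\kappa}}\ge\frac83\sqrt{\delta\mu}\ge\frac83\operatorname{tr}R .$$
Also $\operatorname{tr}(HR)\le\operatorname{tr}R$. By (12) and (10),
$$Y\ge\tfrac23\operatorname{tr}R+\tfrac12\|H\|_F^2\ge\tfrac12\,\mathcal E_t ,$$
which implies (9).

*Step 5: the case $x\le1/8$.* From $S=I+R-H$ we get the identity
$$\mu-\operatorname{tr}R-\operatorname{tr}(HR)+\|H\|_F^2=e^2 .$$
Together with $1-\theta(x)\le x/2$, it turns (12) into
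$$Y\ge e^2-\tfrac12\eta\kappa\mu^2-\tfrac\eta2\|H\|_F^2 .$$
By (11), $\mu\le2\delta+2e^2$. Hence $\mu^2\le2\delta\mu+2e^2\mu\le2\delta^2+\mu^2/2+2e^2\mu$, and so
$$\tfrac12\eta\kappa\mu^2\le2\eta\kappa\delta^2+2xe^2\le2\eta\kappa\delta^2+e^2/4 .$$
Again by (11),
$$\tfrac\eta2\|H\|_F^2\le\eta\delta+4\eta e^2\le\eta\delta+e^2/4 .$$
Thus $Y\ge e^2/2-\eta\delta(2\kappa\delta+1)\ge e^2/2-3\eta\kappa r\delta$. With (10), this proves (9). ∎

### The Lower Bound

We use the Gaussian moment formula $\mathbb E\|G^\top G\|_F^2=mr(m+r+1)$, valid for a standard Gaussian $m\times r$ matrix $G$. We also need the following fact.

**Lemma A.2.** *Let $O$ be a uniformly random orthogonal $r\times r$ matrix, let $Z$ be any observation, and put $\bar O=\mathbb E[O|Z]$. Then $\mathbb E\|\bar O\|_F^2\le6\,I(O;Z)/r$, where $I(O;Z)$ is the mutual information.*

*Proof.* Realize $O$ through the polar decomposition $G=O|G|$ of a standard Gaussian $r\times r$ matrix. The two factors are independent, and $\mathbb E|G|=\beta I$ for some $\beta>0$. Hölder's inequality for the singular values $s_i$ of $G$ gives
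$$r^2=\mathbb E\sum s_i^2\le\Big(\mathbb E\sum s_i\Big)^{2/3}\Big(\mathbb E\sum s_i^4\Big)^{1/3}=(r\beta)^{2/3}\big(r^2(2r+1)\big)^{1/3}.$$
Hence $\beta^2\ge r/3$. Since $\mathbb E[G|O]=\beta O$, Jensen's inequality gives, for every matrix $V$,
$$\log\mathbb Ee^{\operatorname{tr}(V^\top O)}\le\log\mathbb Ee^{\operatorname{tr}(V^\top G)/\beta}\le\frac{3\|V\|_F^2}{2r}.$$
By the variational formula for relative entropy, the divergence of the posterior of $O$ from its prior is at least
$$\sup_V\Big(\operatorname{tr}(V^\top\bar O)-\frac{3\|V\|_F^2}{2r}\Big)=\frac r6\|\bar O\|_F^2 .$$
Take expectations over $Z$. ∎

*Proof (Theorem 3.5).* Let $h=\lfloor d/(2r)\rfloor$. Then $h\ge8$ and $d/4\le hr\le d/2$. Tasks that are not used below receive no examples.

*Case $T<16hr$.* Here $T<8d$, so $r\sqrt{dT}+rd\le4rd$. Give each of the first $r$ tasks the inputs $X_t=I$. Let $D_*=UU^\top$, where $U\in\mathbb R^{d\times r}$ has independent $N(0,1/r)$ entries. Then $\mathbb E\operatorname{tr}D_*=d$, $\delta_t\le r$ and $\mathcal R_*\le r^2$.

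We can write $[w_1,\dots,w_r]=UG$, with $G$ an independent standard Gaussian $r\times r$ matrix. Reveal $G$ to the estimator. The $d$ rows of $UG$ are then independent $N(0,V)$ vectors, where $V=G^\top G/r$. The Gaussian Bayes risk formula and the Cauchy–Schwarz inequality give
$$\mathcal R\ge d\,\mathbb E\operatorname{tr}\big(V(I+V)^{-1}\big)\ge d\,\frac{(\mathbb E\operatorname{tr}V)^2}{\mathbb E\operatorname{tr}(V+V^2)}=\frac{dr^2}{3r+1}\ge\frac{dr}4 .$$
Since $r\le d/16$, we get $\mathcal R-\mathcal R_*\ge3dr/16$.

*Case $T\ge16hr$.* Let $k$ be the largest multiple of four not exceeding $\min\{h,2\sqrt{T/(hr)}\}$. Then $k\ge8$, and $k$ is at least half of this minimum. Put $\alpha=k^{-1/2}$ and $m=kr/4\ge2r$.

Draw independent uniform orthogonal $r\times r$ matrices $O_{ji}$, for $j\le h$ and $i\le k$. Let $D_*$ be the covariance, given these matrices, of the vector $(a_1,\dots,a_k,b_1,\dots,b_h,0)\in\mathbb R^d$. Here the $a_i\sim N(0,I_r)$ are independent and
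$$b_j=\alpha\sum_{i=1}^kO_{ji}a_i .$$
Each $b_j$ has covariance $I_r$, so $\operatorname{tr}D_*=(k+h)r\le d$.

For each pair $(i,j)$, assign a group of $m$ tasks whose inputs are the $2r$ basis vectors selecting $a_i$ and $b_j$. This uses $khm\le T$ tasks. For such a task, with $O=O_{ji}$,
$$C_t=\begin{pmatrix}I&\alpha O^\top\\ \alpha O&I\end{pmatrix},\qquad (I+C_t)^{-1}=\frac1{4-\alpha^2}\begin{pmatrix}2I&-\alpha O^\top\\ -\alpha O&2I\end{pmatrix}.$$
The $2r$ eigenvalues of $C_t$ have mean one, so $\delta_t\le r$ by concavity. The law of the data of a group depends only on its own matrix $O$. Hence the posterior of $O$ depends only on that group.

Given $D_*$ and all the data, the mean of $f_t$ is $y_t-(I+C_t)^{-1}y_t$. By orthogonality, $\mathcal R-\mathcal R_*$ is the expected squared error in estimating these vectors. Fix a group, let $v_1,\dots,v_m\in\mathbb R^r$ be the first halves of its output vectors, and let $\bar O$ be the posterior mean of $O$. Keeping only the error on the second halves, the group contributes at least
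$$\frac{\alpha^2}{16}\,\mathbb E\sum_l\|(O-\bar O)v_l\|^2=\frac{\alpha^2}{16}\Big(\mathbb E\operatorname{tr}V-\mathbb E\operatorname{tr}(\bar O^\top\bar OV)\Big),\qquad V=\sum_lv_lv_l^\top .\tag{13}$$

The $v_l$ are independent $N(0,2I)$ vectors. Thus $\mathbb E\operatorname{tr}V=2mr$ and $\mathbb E\|V\|_F^2=4mr(m+r+1)\le8m^2r$.

The relative entropy of $N(0,I+C_t)$ from $N(0,2I)$ is $-\frac r2\log(1-\alpha^2/4)\le r\alpha^2/6$. The mutual information between $O$ and its group is therefore at most $mr\alpha^2/6$. Lemma A.2 gives $\mathbb E\|\bar O\|_F^2\le m\alpha^2=r/4$. Since $\|\bar O\|\le1$,
$$\mathbb E\operatorname{tr}(\bar O^\top\bar OV)\le\sqrt{\mathbb E\|\bar O\|_F^2\;\mathbb E\|V\|_F^2}\le\sqrt2\,mr .$$
So (13) is at least $\alpha^2mr/32=r^2/128$. Summing over the $kh$ groups,
$$\mathcal R-\mathcal R_*\ge\frac{khr^2}{128}\ge\frac1{256}\min\Big\{\frac{d^2}{16},\ r\sqrt{dT}\Big\}.$$
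In this case $T\ge4d$, so $rd\le r\sqrt{dT}$ and the claim follows. ∎

### Prediction at New Inputs

*Proof (Corollary 3.6).* Draw $n+1$ examples and run the algorithm on all of them. Include all the pairs $(x_i,\tau_i)$ in $\mathcal F_1$, so that Theorem 3.2 applies with $\Gamma\le\Gamma_n$.

Consider the $j$-th example of task $t$. Let $e_j$ be its noiseless output minus the prediction made by the algorithm trained without it. Removing this example does not change $D_t$. With $P=P_t$ and $H=H_t$, block inversion gives the leave-one-out identity for ridge regression,
$$e_j+\xi_j=\frac{(Py)_j}{P_{jj}},\qquad\text{that is,}\qquad P_{jj}e_j=(Pf)_j-\sum_{i\ne j}H_{ji}\xi_i .$$
The numbers $P_{jj}$ and $H_{jj}$ are nonnegative and sum to one. Hence $\min\{1,|e_j|\}\le P_{jj}|e_j|+H_{jj}$, and
$$\mathbb E_t\sum_j\min\{1,e_j^2\}\le2\Big(\mathbb E_t\|Pf\|^2+\sum_j\sum_{i\ne j}H_{ji}^2+\sum_jH_{jj}^2\Big)=2\,\mathcal E_t .$$
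The examples are exchangeable, so the expected test loss equals the expected average of the $n+1$ leave-one-out losses. It is therefore at most $\frac2{n+1}\mathbb E\sum_t\mathcal E_t$. The bound proved for Theorem 3.2 completes the argument. ∎

*Proof (Corollary 3.7).* Apply Corollary 3.6 to $W/\sigma$, with basis vectors as inputs, zero noise and $\gamma=L^2/\sigma^2$. Let the columns of $\hat W$ be $\sigma\hat w_t$. The approximation term vanishes, and the truncated loss equals one whenever $|\hat W_{it}-W_{it}|\ge\sigma$. ∎
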